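\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand*{\diff}{\mathop{}\!\mathrm{d}}

\title{A One-Recursion Proof of the Error Bound for\\
Path-Guided Particle-based Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path-guided particle-based sampling (PGPS) moves particles by Euler steps along
a learned vector field. Fan, Zhou, Tian and Qian bounded its 2-Wasserstein error
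by $\Oc(\delta)+\Oc(\sqrt h)$, where $\delta$ is the error of the field and $h$
is the step size. We give a half-page proof of their theorem, with their
constants. The proof follows one quantity: the distance between a computed
particle and an exact one, plus the field error that the exact particle has yet
to meet. This quantity satisfies a scalar recursion with constant coefficients,
so a geometric sum finishes the argument. No auxiliary flow, interpolation or
stability theorem is needed. The same lines give the sharp rate
$\Oc(\delta)+\Oc(h)$, use no Lipschitz condition on the exact field, and apply
to adaptive steps.
\end{abstract}

\section{Introduction}

One way to sample from an unnormalized density is to join it to a simple
distribution by a path of densities, and to learn a vector field that carries
particles along the path. This is the approach of path-guided particle-based
sampling (PGPS), introduced by \citet{fan2024}. Its output differs from the
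target for two reasons: the field is learned with some error $\delta$, and time
is discretized with some step $h$. The main theorem of
\citet[Theorem~4.2]{fan2024} bounds the combined effect in the 2-Wasserstein
distance.

Their proof treats the two errors separately, as do the closest later analyses.
It introduces the continuous flow of the learned field, compares that flow with
the exact one, and then compares it with its own discretization. In this note we
compare the computed particle directly with the exact one, through a
\textbf{potential} that charges the whole field error at time zero.

The note makes three contributions:
\begin{enumerate}
\item We define a potential that turns the error of the field into an initial
value, so that one constant-coefficient recursion controls both errors
(Section~\ref{sec:potential});
\item We deduce the theorem of \citet{fan2024} at full strength, by way of a
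sharper bound and without quoting any result on differential equations
(Theorem~\ref{thm:main});
\item We show that the argument covers adaptive time steps
(Proposition~\ref{prop:adaptive}) and that the sharper bound can hold with
equality (Section~\ref{sec:example}).
\end{enumerate}
The first-order rate is already known for flow samplers; see
Section~\ref{sec:related}. What we offer is a simpler proof.

\section{Background}

Let $\{p_t\}_{t\in[0,1]}$ be a path of distributions on $\R^d$ ending at the
target $p_1$. Vector fields are Borel functions of time and position, and
$\|\cdot\|$ is the Euclidean norm. As in \citet[Sections~3--4]{fan2024}, the
\emph{exact field} $\vphi_t$ is one whose flow realizes the path:
\begin{equation}\label{eq:exact}
\x_t=\x_0+\int_0^t\vphi_r(\x_r)\diff r,
\qquad \x_t\sim p_t\quad(0\le t\le1).
\end{equation}
The \emph{learned field} $\vphi^\theta_t$ is fixed, and its error $\delta$ is
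given by
\begin{equation}\label{eq:delta}
\delta^2=\int_0^1\E_{\x\sim p_t}
\big\|\vphi^\theta_t(\x)-\vphi_t(\x)\big\|^2\diff t .
\end{equation}
We take $\delta<\infty$, since there is otherwise nothing to prove. For
$h=1/n$, the sampler starts from $\xh_0\sim p_0$ and takes the Euler
steps\footnote{Equation~(7) of \citet{fan2024} is printed without the factor $h$
and with the time index $nh$. These are misprints: their Algorithm~3 and the
computation proving their discretization lemma both use the Euler step
\eqref{eq:euler}.}
\begin{equation}\label{eq:euler}
\xh_{t+h}=\xh_t+h\,\vphi^\theta_t(\xh_t),\qquad t=0,h,\dots,1-h.
\end{equation}
We write $p_{\xh_1}$ for the law of its output. The distance $W_2(\mu,\nu)$ is
the infimum of $(\E\|U-V\|^2)^{1/2}$ over all pairs with $U\sim\mu$ and
$V\sim\nu$.

\subsection{Motivation of the Proposed Proof}

The textbook analysis of Euler's method \citep{henrici1962} shows that the error
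$e_k$ after $k$ steps satisfies $e_{k+1}\le(1+Lh)e_k+\Oc(h^2)$, where $L$ is a
Lipschitz constant. This recursion fails for $e_k=\|\x_{kh}-\xh_{kh}\|$. The
exact field is not assumed bounded or regular in time, and \eqref{eq:delta}
controls only a time integral, so all of the field error may fall within a
single step.

The textbook recursion does, however, allow any initial error. We therefore add
the total field error to $e_0$ in advance, and remove each part of it at the
moment it occurs. The corrected quantity satisfies the textbook recursion.

\subsection{Related Works}\label{sec:related}

\citet{fan2024} obtain the term in $\delta$ by quoting
\citet[Proposition~3]{albergo2023}. For the term in $h$ they derive a recursion
for $W_2^2$. It uses Young's inequality with a tuned parameter, an optimal
coupling at each step, and an a priori bound on $W_2$ to remove a cross term.
The triangle inequality for $W_2$ joins the two parts.

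Both parts have short proofs in the flow matching literature. In the notation of
Assumption~\ref{ass:main}, \citet[Theorem~1]{benton2024} bound the distance
between the two continuous flows by $e^{K_1}\delta$, for smooth fields, using the
Alekseev--Gr\"obner formula; \citet{gaur2026} also prove a bound of this form by
starting both flows at the same point. \citet[Appendix~F.1]{anand2026}
interpolate the Euler iterates linearly and apply Gr\"onwall's inequality, which
bounds the discretization error by $e^{K_1}(K_2+K_1K_3)h/2$. These estimates
together give $\Oc(\delta)+\Oc(h)$, and they form the closest and simplest
earlier argument that we know. \citet[Proposition~5.4]{hao2026} use a similar
splitting. First-order bounds under other hypotheses are due to
\citet{bansal2024}, who control the acceleration of the exact flow and the field
error at grid times, and to \citet{stephanovitch2026}, who derives the
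regularity of the exact field from the target.

Our ingredients are classical. Coupling through a common initial point is used
in the works above, and the scalar recursion is that of \citet{henrici1962}.
Absorbing a summable perturbation into the sequence being estimated is a
familiar device for almost monotone sequences; compare \citet{robbins1971}. The
learned flow can also be avoided by the classical comparison of approximate
solutions \citep[see][Section~I.10]{hairer1993}. That route keeps the Euler
polygon and needs Gr\"onwall's inequality with a time-dependent forcing term.
The potential removes both, as Table~\ref{tab:compare} records.

\begin{table}[ht]
\centering\small
\caption{What each argument needs besides the exact particle and the Euler
iterates.}
\label{tab:compare}
\smallskip
\begin{tabular}{llll}
\toprule
Argument & Auxiliary curves & Error propagation & Order\\
\midrule
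Fan et al. & learned flow & quoted theorem, $W_2^2$ recursion & $\sqrt h$\\
Stability plus Anand et al. & learned flow, polygon & two Gr\"onwall estimates & $h$\\
Approximate solutions & polygon & one forced Gr\"onwall estimate & $h$\\
This note & none & one geometric sum & $h$\\
\bottomrule
\end{tabular}
\end{table}

\section{A Potential for Both Errors}\label{sec:potential}

Start the two particles at the same point, $\xh_0=\x_0$. Let $\varepsilon_t$ be
the field error at the exact particle, and define the potential $u_k$ for
$k=0,\dots,n$:
\begin{equation}\label{eq:potential}
\varepsilon_t=\big\|\vphi_t(\x_t)-\vphi^\theta_t(\x_t)\big\|,
\qquad
u_k=\|\x_{kh}-\xh_{kh}\|+\int_{kh}^1\varepsilon_r\diff r .
\end{equation}
Its endpoints are the two quantities that we want to compare. The first,
$u_0=\int_0^1\varepsilon_r\diff r$, is the total field error along the
trajectory. The last, $u_n=\|\x_1-\xh_1\|$, is the error of the output.

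The integral in \eqref{eq:potential} serves two purposes. Within a step, it
covers any motion of the exact particle beyond the speed limit of the learned
field. Across a step, its decrease pays for replacing $\vphi$ by
$\vphi^\theta$. The exact field thus drops out of the estimate.

\section{Theoretical Analysis}

We keep those parts of Assumption~4.1 of \citet{fan2024} that concern the
learned field. Their further requirement that $\vphi_t$ be $K_1$-Lipschitz is
not needed.

\begin{assumption}\label{ass:main}
There are constants $K_1,K_2,K_3\in[0,\infty)$ such that, for all $x,y\in\R^d$
and $s,t\in[0,1]$:
\begin{enumerate}
\item[(1)] \textbf{Regularity in space:}
$\|\vphi^\theta_t(x)-\vphi^\theta_t(y)\|\le K_1\|x-y\|$;
\item[(2)] \textbf{Regularity in time:}
$\|\vphi^\theta_t(x)-\vphi^\theta_s(x)\|\le K_2|t-s|$;
\item[(3)] \textbf{Bounded speed:} $\|\vphi^\theta_t(x)\|\le K_3$.
\end{enumerate}
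\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold. Put $M=K_2+K_1K_3$ and
$C=\frac12K_2^2+\frac{17}2K_1^2K_3^2+5K_1K_2K_3$. For every $h=1/n$, the output
of \eqref{eq:euler} satisfies
\begin{align}
W_2(p_{\xh_1},p_1)
&\le e^{K_1}\delta+\frac{Mh}{2}\int_0^1e^{K_1s}\diff s \label{eq:sharp}\\
&\le \delta\sqrt{\exp(1+2K_1)}
+\sqrt h\,\sqrt{\frac{C\,(\exp(1+K_1^2)-1)}{1+K_1^2}} . \label{eq:original}
\end{align}
\end{theorem}

The bound \eqref{eq:original} is Theorem~4.2 of \citet{fan2024}. In
\eqref{eq:sharp}, the first term comes from the initial value of the potential,
and the second collects the $n$ local errors of size $Mh^2/2$. The complete
proof is Appendix~\ref{app:main}.

The recursion holds for each trajectory, and an expectation is taken only at the
end. The time grid may therefore depend on the particles.

\begin{proposition}\label{prop:adaptive}
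Let Assumption~\ref{ass:main} hold and fix $h\in(0,1]$. Let
$0=t_0<\dots<t_n=1$ be a random finite grid, which may depend on $\xh_0$, with
$h_k:=t_{k+1}-t_k\le h$ for all $k$. Then \eqref{eq:sharp} and
\eqref{eq:original} hold for the scheme
$\xh_{t_{k+1}}=\xh_{t_k}+h_k\vphi^\theta_{t_k}(\xh_{t_k})$.
\end{proposition}

For a fixed learned field, this covers the adaptive rule of
\citet[Algorithm~1]{fan2024}, with $h$ equal to its maximum time step.
Appendix~\ref{app:adaptive} gives the proof.

\section{Example}\label{sec:example}

Take $d=1$, $p_0=\mathcal N(0,1)$ and $a,b\ge0$, and set $\vphi_t(x)=a+bt$ and
$\vphi^\theta_t(x)=bt$. Then $K_1=0$, $K_2=K_3=b$ and $\delta=a$. The two
endpoints are
\[
\x_1=\x_0+a+\frac b2,
\qquad
\xh_1=\xh_0+bh^2\sum_{k=0}^{n-1}k=\xh_0+\frac{b(1-h)}2 .
\]
Their laws are translates of each other, so $W_2(p_{\xh_1},p_1)=a+bh/2$. This
equals the right side of \eqref{eq:sharp} for every $a$, $b$ and $n$. Hence
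neither the order in $\delta$ nor the order in $h$ can be improved in
\eqref{eq:sharp}. We do not claim that its constants are optimal when $K_1>0$.

\section{Conclusion}

Once the remaining field error is added to the distance between the particles,
the PGPS error bound reduces to the textbook recursion for Euler's method. This
recovers the theorem of \citet{fan2024} with one hypothesis fewer and with the
sharp order in $h$.

Like the original theorem, ours concerns a fixed learned field and a sampler
without Langevin adjustment. It does not estimate $\delta$ from the training
loss, and it does not treat a field trained on the same particles that it moves.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Take $\xh_0=\x_0$, and let $\varepsilon_r$ and $u_k$ be as in
\eqref{eq:potential}. Fix $k<n$ and write $t=kh$. By
Assumption~\ref{ass:main}(3), $\|\vphi_r(\x_r)\|\le\varepsilon_r+K_3$. So, for
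$0\le s\le h$,
\begin{equation}\label{eq:within}
\|\x_{t+s}-\xh_t\|
\le\|\x_t-\xh_t\|+\int_t^{t+s}(\varepsilon_r+K_3)\diff r
\le u_k+K_3s .
\end{equation}
Subtract \eqref{eq:euler} from \eqref{eq:exact}. The triangle inequality gives
the first two lines below, and Assumption~\ref{ass:main}(1)--(2) with
\eqref{eq:within} gives the third:
\begin{equation}\label{eq:step}
\begin{aligned}
u_{k+1}-u_k
&\le\int_0^h\Big(\big\|\vphi_{t+s}(\x_{t+s})-\vphi^\theta_t(\xh_t)\big\|
   -\varepsilon_{t+s}\Big)\diff s\\
&\le\int_0^h\big\|\vphi^\theta_{t+s}(\x_{t+s})-\vphi^\theta_t(\xh_t)\big\|\diff s\\
&\le\int_0^h\big(K_2s+K_1(u_k+K_3s)\big)\diff s
 \;=\;K_1h\,u_k+\frac{Mh^2}{2}.
\end{aligned}
\end{equation}
Iterate this, and use $(1+K_1h)^j\le e^{K_1s}$ for $s\ge jh$:
\begin{equation}\label{eq:pathwise}
\|\x_1-\xh_1\|=u_n
\le(1+K_1h)^nu_0+\frac{Mh^2}2\sum_{j=0}^{n-1}(1+K_1h)^j
\le e^{K_1}u_0+\frac{Mh}2\int_0^1e^{K_1s}\diff s .
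\end{equation}
By Cauchy--Schwarz and $\x_r\sim p_r$, we have
$\E u_0^2\le\int_0^1\E\varepsilon_r^2\diff r=\delta^2$. Since $(\xh_1,\x_1)$
couples $p_{\xh_1}$ with $p_1$, taking $L^2$ norms in \eqref{eq:pathwise} proves
\eqref{eq:sharp}.

To get \eqref{eq:original}, compare the factors. We have
$e^{K_1}\le\sqrt{\exp(1+2K_1)}$ and $h\le\sqrt h$, and $M^2/4\le C$ holds term by
term. Finally, Cauchy--Schwarz and $2K_1\le1+K_1^2$ give
\[
\Big(\int_0^1e^{K_1s}\diff s\Big)^2
\le\int_0^1e^{(1+K_1^2)s}\diff s
=\frac{\exp(1+K_1^2)-1}{1+K_1^2}. \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:adaptive}}\label{app:adaptive}

\begin{proof}
Fix a realization of $\x_0=\xh_0$ and of the grid, and define $u_k$ by
\eqref{eq:potential} with $t_k$ in place of $kh$. The estimates
\eqref{eq:within} and \eqref{eq:step} hold with $t=t_k$ and step $h_k$, so
$u_{k+1}\le e^{K_1h_k}u_k+\frac{Mh}{2}h_k$. Therefore
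\[
u_n\le e^{K_1}u_0+\frac{Mh}2\sum_{k=0}^{n-1}h_k\,e^{K_1(1-t_{k+1})}
\le e^{K_1}u_0+\frac{Mh}2\int_0^1e^{K_1(1-t)}\diff t .
\]
The right side equals that of \eqref{eq:pathwise} and does not depend on the
grid. The rest of the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\end{document}
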